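# Arbitrage and the Stability of Price Tracking in AMM Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single automated market maker (AMM) tracks its reference price when large gaps are corrected reliably. In a network, a trade that closes one gap moves others. We determine when reliable correction of every arbitrage route still guarantees stability. Our block-scale model has independent light-tailed shocks, and it divides each correction among pools in inverse proportion to their liquidity, which varies in a bounded range. The main theorem classifies all finite route systems. After equivalent pools are merged, route-by-route correction guarantees geometric ergodicity for every liquidity range if and only if no connected component contains both a route with at least three pools and a pool on at least three routes. In every other system, for a wide enough range, a suitable choice of corrective trades makes the error diverge exponentially almost surely. Divergence also occurs without an adversary. With uniformly random routes and i.i.d. liquidity of bounded density, we find a dispersion threshold below which every network is stable and above which large ring networks diverge. Finally, when every pool has an external reference and charges the log-fee $\gamma$, and routes have at most $k\ge3$ pools, we show that $k\gamma/(k-2)$ is the sharp radius within which arbitrage cannot increase the largest pool error.

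## I. Introduction

Arbitrage is expected to keep AMMs aligned because a trader who profits from a price gap also shrinks it. Li, Dahmani, and Cai [1] made this precise for one pool and an exogenous reference price. If a block removes a fixed share of a large gap with a fixed probability, the tracking error is geometrically ergodic, however liquidity and ordering vary. Their data, though, come from a network. Each gap is measured against another pool, and the tracked pairs WETH/USDC, WETH/USDT, and USDT/USDC form a triangle. This raises the question of whether their correction condition, checked on every route, certifies the stability of the network.

Earlier work leaves this question open. The tracking and stationarity results of [1]–[5] concern one pool, and [6] treats parallel pools with fixed curves. Woo [7] studies the failure of scalar monitoring in a different model of coupled rebalancing. The closest work is that of Kozyakin, Cross, and coauthors [8]–[10], who discovered that sequences of arbitrages can be unstable. They consider deterministic, fee-free triangular arbitrage on a complete graph of currencies, with one exchange rate absorbing each entire correction. They construct sequences whose log-rates grow linearly for four currencies and exponentially for five or more. These examples do not identify which networks are stable, and they do not address bounded liquidity, fees, a correction condition, or random arrivals.

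We answer the question for every finite route system. Theorem 1 shows that the correction condition certifies stability for all bounded liquidity ranges exactly when a simple degree condition holds. When that condition fails and the range is wide enough, some state-dependent choice of routes causes divergence. With three tokens and $m\ge4$ pools per pair, a liquidity ratio of $1+2^{4-m}$ is already wide enough. Theorem 2 removes the adversary and gives a sharp threshold for independent random routes and liquidity. It also shows that deeper corrections can turn a stable network into an unstable one, which reverses the comparative statics of [1]. Theorem 3 identifies the region in which fees protect every externally referenced network. Throughout, liquidity is an input to the model and its providers have no budget constraint. We make no empirical claim about a deployed market.

## II. Closed-Loop Network Model at Block Scale

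Let $E$ be a finite set of pools, and let $y_e$ be the reference log-price of pool $e$ minus its own log-price. A *route* $r$ is a set of pools traded together. Put $a_{re}=\pm1$ according to the direction in which $r$ uses $e$, and $a_{re}=0$ if it does not use $e$. A *direct* route has one pool and is closed on the external market. A *cyclic* route returns to its starting token, so the reference prices cancel along it.

A *route system* is any matrix $A=(a_{re})\in\{0,\pm1\}^{R\times E}$, with $R$ finite, that has no zero row or column and no two rows equal up to sign. We write $v_e$ for its columns, $e\in r$ when $a_{re}\neq0$, and $k_r$ for the number of pools in $r$. The tracking error is the vector of route gaps
$$x=Ay\in\mathcal X:=\operatorname{range}A,$$
and $|x|$ is its maximum norm. As in [1], $x_n$ and $z_n$ denote the errors before and after block $n$, and
$$x_{n+1}=z_n+w_{n+1}. \tag{1}$$
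The disturbance $w_{n+1}$ includes reference-price moves and non-arbitrage swaps.

Pool $e$ has liquidity $\ell_e\in[\bar\ell_e,\kappa\bar\ell_e]$, where $\bar\ell_e>0$ is its base level and $\kappa\ge1$ is the *liquidity ratio*. A correction on route $r$ is divided among its pools in the shares
$$\theta_e=\frac{1/\ell_e}{\sum_{f\in r}1/\ell_f},\qquad e\in r. \tag{2}$$
The following standard computation explains this rule.

**Proposition 1 (Constant-product example).** *Consider a cycle through $k$ constant-product pools with input and output reserves $(X_e,Y_e)$ and gap $x=\sum_e\log(Y_e/X_e)$. Let the fee multiplier be $\eta=e^{-\gamma}$, with fees kept outside the reserves. A trade lowers each log-rate by some $\Delta_e>0$, and its profit increases with its size until $\sum_e\Delta_e=(x-k\gamma)_+$. As the size tends to zero, the shares $\Delta_e/\sum_f\Delta_f$ tend to (2), with $\ell_e$ the value of $X_e$ in the starting token. Any positive values $\Delta_e$ can be realized exactly by first rescaling the reserves at unchanged prices.*

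*Proof.* Successive inputs satisfy $q_{e+1}=Y_e\eta q_e/(X_e+\eta q_e)$, and $\Delta_e=2\log(1+\eta q_e/X_e)$. Hence $dq_{k+1}/dq_1=\exp(x-k\gamma-\sum_e\Delta_e)$, which gives the profit statement. As $q_1\to0$ we have $\Delta_e\sim2\eta q_1/\ell_e$, with $\ell_e=X_e/\prod_{f<e}(\eta Y_f/X_f)$. For the last statement, choose $X_1,\dots,X_k$ in turn. ∎

*Sequential execution rule.* Each route has a no-trade band $\gamma_r\ge0$. A block contains a finite ordered list of transactions $(r,\sigma,u)$ with direction $\sigma=\pm1$ and size $u>0$. A transaction succeeds if the current gap satisfies $\sigma x_r\ge\gamma_r+u$, and reverts otherwise. On success, $y_e$ changes by $-\sigma u\theta_ea_{re}$ for each $e\in r$, so
$$x\mapsto x-\sigma u\,v_{r,\ell},\qquad v_{r,\ell}:=\sum_{e\in r}\theta_ea_{re}v_e. \tag{3}$$
Thus every successful trade reduces its own gap by exactly $u$ and never overshoots. Let $C_{n,r}$ be the total successful size on route $r$ in block $n$. For one pool, this is the rule of [1] with a fixed band.

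Two pools are *twins* if their columns agree up to sign. Merging twins only adds their shares in (3). The *incidence graph* of $A$ is the bipartite graph that joins each route to its pools after all twins have been merged.

**Definition.** The system $A$ is *amplifying* if some connected component of its incidence graph contains both a route of degree at least three and a pool of degree at least three.

A route with three pools can add two errors together, and a pool on three routes can pass one gap to two others. The next proposition shows that neither operation is harmful alone.

**Proposition 2.** *Suppose that $A$ is not amplifying and $\kappa$ is arbitrary, or that $A$ is arbitrary and $\kappa$ is sufficiently close to one. Then there are a norm $N$ on $\mathcal X$ and $c>0$ such that in every block*
$$N(z_n)\le N(x_n)-c\sum_rC_{n,r}. \tag{4}$$

*Proof.* It suffices to treat one successful trade, and by symmetry we take $\sigma=1$. First let $A$ be non-amplifying. The space $\mathcal X$ is a direct sum over components, so we may merge twins and treat one component. All shares are at least some $\vartheta\in(0,1]$. Put $K=2/\vartheta$.

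*Case 1: every route has at most two pools.* We use sorted weights, as in the theory of consensus systems [11]. Let $|y|_{(1)}\ge|y|_{(2)}\ge\cdots$ be the ordered absolute coordinates of $y$, and define the norms
$$N_0(y)=\sum_iK^{-i}|y|_{(i)},\qquad N(x)=\min_{Ay=x}N_0(y).$$
Start from a minimizing $y$ and increase the trade size continuously. Then $N_0$ is piecewise linear in the size.

Where all the numbers $a_{re}y_e$, $e\in r$, are positive, its slope is at most $-K^{-|E|}$. Where one is negative, the other is larger in absolute value, because their sum $x_r$ is positive. If the positive one has weight $\omega$ in $N_0$, the negative one has weight at most $\omega/K$. The slope is then at most $-\omega\vartheta+\omega/K=-\omega/K$. This proves (4) with $c=K^{-|E|-1}$.

*Case 2: every pool lies on at most two routes.* Here gaps behave like walkers moved by a scheduler until they meet, as in [12]. Let $\mathbf e_r$ be the unit vectors of $\mathbb R^R$. Form a graph on the points $0$ and $\pm\mathbf e_r$ by joining two points when their difference is some $\pm v_e$. The neighbors of $\mathbf e_r$ are exactly the points $\mathbf e_r-a_{re}v_e$ with $e\in r$.

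Give a pair $(P,P')$ at finite graph distance $d$ the cost $1-K^{-d}$. Let $N(x)$ be the least total cost of a representation
$$x=\sum\mu_{PP'}(P-P'),\qquad\mu_{PP'}\ge0.$$
These differences span $\mathcal X$, so $N$ is a norm on $\mathcal X$.

Suppose $u\le x_r/2$, and take an optimal representation. The pairs $(P,P')$ and $(-P',-P)$ have the same difference and cost. We may therefore assume that each pair contributing positively to $x_r$ has $P=\mathbf e_r$. These pairs have total weight at least $x_r/2$. Take weight $u$ from them and replace $\mathbf e_r$ by its neighbors in the proportions $\theta_e$. The result represents $x-uv_{r,\ell}$.

For a pair at distance $d$, a share of at least $\vartheta$ moves to distance $d-1$, and the rest moves to distance at most $d+1$. Its cost per unit weight changes by at most
$$-\vartheta(K-1)K^{-d}+(K-1)K^{-d-1}=-(K-1)K^{-d-1}.$$
Since $d\le2|R|$, this proves (4) for $u\le x_r/2$. Iteration and continuity extend it to $u\le x_r$.

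*Case 3: $A$ is arbitrary and $\kappa$ is close to one.* At base liquidity, closing a gap completely is an orthogonal projection of $y$ for the inner product $\sum_e\bar\ell_ey_ey'_e$. Güntürk and Thao [13] proved that, for a finite family of subspaces of a Euclidean space, there is a constant $C$ such that every sequence of successive orthogonal projections satisfies $\sum_j\|y^{j+1}-y^j\|\le C\|y^0\|$.

Let $N(x)$ be the supremum of the total size of a finite sequence of such complete corrections started at $x$. By their theorem it is finite. It is a supremum of seminorms and is at least $|x|$, so it is a norm. By definition, $N(x-x_rv_{r,\bar\ell})\le N(x)-x_r$. Convexity gives $N(x-uv_{r,\bar\ell})\le N(x)-u$ for $u\le x_r$. For $\kappa$ close to one we have $N(v_{r,\ell}-v_{r,\bar\ell})\le1/2$, and (4) holds with $c=1/2$. ∎

## III. Main Stability Result

### A. Assumptions

We impose the three assumptions of [1] on the network.

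**Assumption 1 (Block-level closure).** Given the past, the liquidity vector $\ell_n\in\prod_e[\bar\ell_e,\kappa\bar\ell_e]$ and the transaction list of block $n$ are drawn from a time-homogeneous kernel that depends only on $x_n$.

**Assumption 2 (Disturbance).** The $w_n$ are i.i.d., and $w_{n+1}$ is independent of everything up to and including block $n$. They have a continuous, strictly positive density on $\mathcal X$, and $\mathbb E e^{\alpha|w_1|}<\infty$ for some $\alpha>0$.

**Assumption 3 (Correction of every route).** There are $x_\star\ge0$ and $\lambda,p\in(0,1]$ such that, for every route with $|x_{n,r}|>\gamma_r+x_\star$,
$$\mathbb P\big(C_{n,r}\ge\lambda(|x_{n,r}|-\gamma_r)\ \big|\ x_n\big)\ge p.$$

We say that the error *diverges exponentially* if $\liminf_n n^{-1}\log|x_n|>0$ almost surely from every initial state.

### B. Markov Properties

We write $\mathbb E_x$ for expectation given $x_0=x$.

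**Proposition 3.** *Let Assumptions 1 and 2 hold, and let $\rho\in(0,1)$.*

*(a) Suppose $z_n$ is bounded whenever $x_n$ ranges over a bounded set. Suppose also that a continuous $V\ge1$ with compact sublevel sets satisfies $\mathbb E_xV(x_1)\le\rho V(x)+B$ for a constant $B$. Then the chain is geometrically ergodic, and $V$ is integrable under its invariant law.*

*(b) Let $Q$ be a nonzero seminorm on $\mathcal X$, and let $cQ^{-\nu}\le W\le CQ^{-\nu}$ with $c,C,\nu>0$. If*
$$\mathbb E_x\min\{W(x_1),1\}\le\rho W(x)$$
*whenever $Q(x)$ is large, then the error diverges exponentially.*

*Proof.* (a) As in [1], the positive continuous density makes the chain irreducible and aperiodic, and makes compact sets small. The claim is then the geometric drift theorem [14, Ch. 15].

(b) Choose $L$ so that the hypothesis and $W\le1$ both hold on $\{Q\ge L\}$. Let $\tau$ be the first time that $Q(x_n)<L$. Then $\rho^{-(n\wedge\tau)}\min\{W(x_{n\wedge\tau}),1\}$ is a nonnegative supermartingale. It is almost surely bounded, so $Q(x_n)$ grows exponentially on $\{\tau=\infty\}$.

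Since $W$ is bounded away from zero on $\{Q<L\}$, there is $L'>L$ such that $\mathbb P_x(\tau<\infty)\le1/2$ when $Q(x)\ge L'$. From any state, the chain enters $\{Q\ge L'\}$ in one step with probability at least
$$\min\{\mathbb P(Q(w_1)\le L'),\ \mathbb P(Q(w_1)\ge3L')\}>0.$$
By the strong Markov property, almost surely some such entry is never followed by a return to $\{Q<L\}$. ∎

### C. Amplification

Write $T_{r,\ell}x=x-x_rv_{r,\ell}$ for the map that closes gap $r$ completely. When pool $e$ becomes much thinner than the other pools of $r$, this map tends to
$$T_{re}x=x-a_{re}x_rv_e.$$
For triangles in a complete graph, these limits describe the operations of [10] on gaps. The following algebraic fact drives the classification.

**Proposition 4.** *If $A$ is amplifying, the products of the maps $T_{re}$ form an unbounded set.*

*Proof.* Call a real matrix $(b_{re})$ *contractive* if $b_{re}=\varphi_r(v_e)$ for functionals $\varphi_r$ and vectors $v_e$ on a normed space, in such a way that
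$$T_{re}=I-v_e\varphi_r/b_{re}$$
has norm at most one whenever $b_{re}\ne0$. Rescaling rows and columns preserves this property. A *rectangle* is a $2\times2$ submatrix with no zero entry. On rows $r,s$ and columns $e,f$, its *ratio* is $b_{re}b_{sf}/(b_{rf}b_{se})$. Contractive matrices obey two rules.

*Rectangle rule. Every ratio is $\pm1$. If a ratio is $1$, then the two whole rows or the two whole columns are proportional.*

Scale so that $b_{re}=b_{rf}=b_{se}=1$ and $b_{sf}=\mu$. Put $d=v_f-v_e$, which lies in $\ker\varphi_r$. For $x\in\ker\varphi_r$,
$$T_{rf}T_{se}x=x+\varphi_s(x)d.$$
This map sends $d$ to $\mu d$, and $d=0$ forces $\mu=1$. Hence $|\mu|\le1$. Exchanging the columns gives $|\mu|\ge1$. If $\mu=1$, the iterates $x+n\varphi_s(x)d$ must stay bounded. So either $d=0$ or $\varphi_s$ vanishes on $\ker\varphi_r$, which proves the rule.

*Pivot rule. If all entries lie in $\{0,\pm1\}$ and $b_{re}=1$, then the matrix $b'_{sf}=b_{sf}-b_{se}b_{rf}$, with $s\ne r$ and $f\ne e$, is contractive.*

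Represent $b'$ on $\ker\varphi_r$ by the functionals $\varphi_s$ and the vectors $v'_f=v_f-b_{rf}v_e$. Suppose $b'_{sf}\neq0$. If $b_{sf}=0$, then $b'_{sf}=\pm1$ and $T_{rf}T_{se}$ restricts to $I-v'_f\varphi_s/b'_{sf}$. If $b_{sf}\ne0$, then $T_{re}T_{sf}$ restricts to $I-v'_f\varphi_s/b_{sf}$. In this case $b'_{sf}$ equals $b_{sf}$ or $2b_{sf}$, so the required map is this restriction or its average with the identity. This proves the rule.

Now suppose the products for $A$ are bounded. Then $A$ is contractive for the norm $\sup_T|Tx|$, where $T$ ranges over all products, including the empty one. Merge twins. No two rows or columns are then proportional, so every rectangle of $A$ has ratio $-1$.

Choose a route $r$ and a pool $e$, both of degree at least three, at the least possible distance in the incidence graph. Suppose they are not adjacent, and take a shortest path
$$r,\ e_1,\ r_1,\ \dots,\ e_j,\ r_j,\ e.$$
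By minimality, its interior vertices have degree two. After sign changes, pivot successively on $(r_1,e_1),\dots,(r_j,e_j)$. Each pivot deletes two interior vertices and changes just one remaining entry, joining $r$ to the next pool of the path with a value $\pm1$. We obtain a contractive matrix $B$ that equals $A$ with the interior vertices deleted and $\pm1$ placed at $(r,e)$. If $r$ and $e$ are adjacent, take $B=A$. In both cases, the remaining rows other than $r$ and columns other than $e$ have lost only zero entries.

In $B$, choose two further pools $f,f'$ of $r$ and two further routes $s,s'$ through $e$. After sign changes, rows $r,s,s'$ and columns $e,f,f'$ form
$$\begin{pmatrix}1&1&1\\1&b_{sf}&b_{sf'}\\1&b_{s'f}&b_{s'f'}\end{pmatrix}.$$
Rectangles that avoid the entry $(r,e)$ come from $A$ and have ratio $-1$. Therefore the lower right block has no two equal nonzero entries in a row or column. If it contained a $1$, the rectangle rule applied to that entry and $(r,e)$ would produce a second $1$ in the same row or column of the block. So its entries lie in $\{0,-1\}$, and all entries $-1$ lie on one diagonal.

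Pivot on $(r,e)$. The block now has entries in $\{-1,-2\}$, with all entries $-2$ on one diagonal. Its ratio is positive, hence equal to $1$, so all four entries are $-1$. By the rectangle rule, rows $s,s'$ or columns $f,f'$ of the pivoted matrix are equal. The pivot subtracted the same row from $s$ and $s'$, and the same column from $f$ and $f'$. Thus those rows or columns were equal in $B$, and proportional in $A$. This is a contradiction. ∎

We next convert unboundedness into growth at every step, using a norm of the kind familiar from joint spectral radius theory [15]. Call $T_{r,\ell}$ a *corner map* if $\ell_e\in\{\bar\ell_e,\kappa\bar\ell_e\}$ for every $e$.

**Proposition 5.** *Let the incidence graph be connected. Let $\mathcal T$ be either the family of maps $T_{re}$ or the family of corner maps for some $\kappa>1$. Then $\mathcal T$ has no invariant subspace other than $0$ and $\mathcal X$. If its products are unbounded, there are a norm $F$ and $\beta>1$ such that*
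$$\max_{T\in\mathcal T}F(Tx)\ge\beta F(x)\qquad\text{for all }x\in\mathcal X. \tag{5}$$

*Proof.* Suppose an invariant subspace contains a point $x$ with $x_r\ne0$. It then contains $x-Tx$ for every map $T$ on route $r$. These vectors span all $v_e$ with $e\in r$. For corner maps, this follows by changing one $\ell_e$ in $\sum_{e\in r}a_{re}v_e/\ell_e$. By connectedness, the subspace contains every column.

The points with bounded orbit form an invariant subspace, which is $0$ if the products are unbounded. By compactness, there is then $J$ such that every $x\neq0$ has a product $T$ of length at most $J$ with $|Tx|>2|x|$. Put $\beta=2^{1/J}$ and
$$F(x)=\max_{0\le j\le J}\ \max_{T_1,\dots,T_j\in\mathcal T}\beta^{-j}|T_j\cdots T_1x|.$$
For $x\ne0$, a maximizing product has $j\ge1$. Its first factor satisfies $F(T_1x)\ge\beta F(x)$. ∎

### D. Stability Theorem

**Theorem 1.** *Fix a route system $A$, base liquidities, bands, and a disturbance satisfying Assumption 2.*

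*(a) If $A$ is not amplifying, then for every finite $\kappa$, every closed loop satisfying Assumptions 1 and 3 is geometrically ergodic, and its invariant law has an exponential moment. The same holds for arbitrary $A$ when $\kappa$ is sufficiently close to one.*

*(b) If $A$ is amplifying, then for every sufficiently large $\kappa$ and every $\lambda\in(0,1)$, there is a closed loop satisfying Assumptions 1 and 3, with $x_\star=0$ and some $p>0$, whose error diverges exponentially. It makes at most one trade per block. Its liquidity is i.i.d. over blocks and independent of the current state.*

*(c) Suppose $A$ is amplifying and connected, and liquidity may change between the transactions of a block as a function of the state. Then, for sufficiently large $\kappa$ and $x_\star$, exponential divergence is possible with $\lambda=p=1$.*

*Proof.* (a) Take $N$ from Proposition 2. Put $V=e^{\alpha N}$, $M(\alpha)=\mathbb Ee^{\alpha N(w_1)}$, and $\bar\gamma=\max_r\gamma_r$. By (4), $\mathbb E_xV(x_1)\le M(\alpha)V(x)$ everywhere. If $|x|>\bar\gamma+x_\star$, apply Assumption 3 to a route with the largest gap. This gives
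$$\mathbb E_xV(x_1)\le M(\alpha)\big(1-p+pe^{-\alpha c\lambda(|x|-\bar\gamma)}\big)V(x).$$
Choose $\alpha>0$ with $M(\alpha)(1-p)<1$, and apply Proposition 3(a).

(b) On an amplifying component, Propositions 4 and 5 give (5) for the maps $T_{re}$. Each of these is a limit of corner maps as $\kappa\to\infty$. For large $\kappa$, therefore, (5) also holds for the corner maps, with a smaller $\beta>1$. Regard $F$ as a seminorm on $\mathcal X$.

Draw each $\ell_{n,e}$ independently and uniformly from $\{\bar\ell_e,\kappa\bar\ell_e\}$. The block then acts as follows.

- With probability $\varepsilon$, it picks a uniform route and corrects it by $\lambda(|x_r|-\gamma_r)_+$.
- Otherwise, it chooses among no trade and the trades of size $(|x_r|-\gamma_r)_+$ so as to maximize $F(z_n)$.

Assumption 3 holds with $p=\varepsilon/|R|$.

Ignoring the band changes the outcome of a trade by a bounded vector. In the first branch, the map $x\mapsto x-\lambda x_rv_{r,\ell}$ is invertible and acts on one component. Hence $F(z_n)\ge F(x_n)/K-C$, with constants $K,C$ independent of $\varepsilon$. In the second branch, $F(z_n)\ge F(x_n)$ always. By (5), $F(z_n)\ge\beta F(x_n)-C$ in that branch with probability at least $2^{-|E|}$.

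The event $F(w_1)>\sqrt{F(x)}$ has probability $o(1/F(x))$. For $W=1/F$ it follows that
$$\limsup_{F(x)\to\infty}\frac{\mathbb E_x\min\{W(x_1),1\}}{W(x)}\le\varepsilon K+1-2^{-|E|}(1-1/\beta).$$
This is less than one for small $\varepsilon$, and Proposition 3(b) applies.

(c) Take $\kappa$ as in (b), so that products of corner maps are unbounded. The functionals $\varphi$ with $\sup_T\|\varphi T\|<\infty$ form a proper subspace whose annihilator is invariant. By Proposition 5, this subspace is $0$. For each $r$, the points with $\sup_T|(Tx)_r|<\infty$ therefore form a proper invariant subspace, which is also $0$. Thus any chosen gap can be made arbitrarily large from any $x\ne0$.

Start with $|x|=1$. For each route in turn, make its gap exceed $4$ in absolute value and then close half of it. The state stays nonzero. Finally, make the norm exceed $2$. Every route has received a correction greater than $2$. These strict inequalities persist near $x$, so finitely many such sequences cover the unit sphere.

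Restoring the bands changes the sizes and the final state by bounded amounts. For large $|x_n|$, we thus obtain a block with $C_{n,r}\ge|x_n|$ for all $r$ and $|z_n|\ge\frac32|x_n|$. Make no trade in the remaining states, and take $x_\star$ large. Proposition 3(b) applies with $W(x)=1/|x|$. ∎

### E. Two Short Corollaries

The first corollary applies the degree condition to familiar networks.

**Corollary 1.** *Theorem 1(a) applies for every $\kappa$ when all routes have at most two pools, and also to the triangles of a complete graph on three or four tokens. Theorem 1(b) applies to the triangles of a complete graph on five or more tokens. It also applies to the four triangles on three tokens whose pairs have two, two, and one pools.*

*Proof.* In the complete graph on $d$ tokens, each pool lies on $d-2$ triangles, and two pools share at most one. In the five-pool network there are no twins, and one pool lies on all four triangles. ∎

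The second shows that the liquidity variation can be very small. The *ring* $\mathcal R(k,m)$ has $k$ tokens in a cycle and $m$ pools for each adjacent pair, all oriented along the cycle. Its $m^k$ routes go once around the ring.

**Corollary 2.** *On $\mathcal R(3,m)$ with $m\ge4$ and equal base liquidities, the conclusion of Theorem 1(b) holds with $\kappa=1+2^{4-m}$.*

*Proof.* By Proposition 5 and the proof of Theorem 1(b), it suffices to show that products of corner maps are unbounded. Take $\bar\ell_e=1$ and $j=m-1$. Write the pool errors as $a_i,b_i,c_i$ for $0\le i\le j$, and label routes by triples of indices.

Let $U$ be the subspace of pool errors with zero gap on $(0,0,0)$, on $(i,i,0)$ and $(i,0,i)$ for $1\le i\le j$, and on $(i+1,i,i)$ for $1\le i<j$. The kernel of $A$ consists of the vectors that are constant on each of the three groups, with constants summing to zero. Modulo this kernel, $U$ is spanned by
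$$a_0=b_0=c_0=0,\qquad a_i=2^{i-1},\quad b_i=c_i=-2^{i-1}\quad(i\ge1).$$
Put $\mu=(2^j-1)/(j+1)$. Adding $-4\mu/3$ to the first group and $2\mu/3$ to the other two gives a vector $y\in U$ orthogonal to $\ker A$. Its gap on $(j,j,1)$ is $-1$, and its coordinate $b_j$ is less than $-2^{j-2}$.

Close that gap with liquidity $\kappa$ in pool $b_j$ and liquidity $1$ elsewhere. This sends $y$ to $y+\theta$. The inner product $\langle\theta,y\rangle$ is a positive multiple of
$$-1-(1-1/\kappa)b_j>-1+2^{2-j}2^{j-2}=0.$$
Now close the gaps that define $U$ cyclically, at base liquidity. Cyclic orthogonal projections converge to the projection onto the intersection [16]. Modulo $\ker A$, the limit is $(1+\langle\theta,y\rangle/\|y\|_2^2)\,y$. A limit of products of corner maps thus has an eigenvalue greater than one, so the products are unbounded. ∎

With fourteen pools per pair, a liquidity variation of $0.1\%$ is therefore enough. The correction probability $p$ in this construction is very small.

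## IV. Independent Arrivals and the Role of Fees

The divergent loops above choose routes by looking at the state. We now remove that dependence, and then ask how much protection fees provide.

### A. A Sharp Threshold Without an Adversary

In the *independent-arrival model*, the liquidities are i.i.d. over pools and blocks, with a bounded density on $[1,\kappa]$. Each block independently picks a uniform route $r$ and corrects it by $t(|x_r|-\gamma_r)_+$, where $t\in(0,1]$ is fixed. The value $t=1$ corresponds to the profit-maximizing trade of Proposition 1. Assumption 3 holds with $\lambda=t$ and $p=1/|R|$.

For a route of length $k$, measure the dispersion of price impact by
$$h_k=k\,\mathbb E\sum_{e\in r}\theta_e^2\in[1,k].$$

**Theorem 2.** *Consider the independent-arrival model under Assumption 2, with arbitrary bands.*

*(a) If $th_{k_r}<2$ for every route, the chain is geometrically ergodic, on any route system.*

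*(b) If $th_k>2$, the error diverges exponentially on $\mathcal R(k,m)$ for all sufficiently large $m$.*

*Proof.* Let $x^+=x-tx_rv_{r,\ell}$ be the update without band or disturbance, and let $y^+$ be the corresponding pool errors.

(a) We use the mean-square calculation of randomized Kaczmarz methods [17]. Put $N(x)=\min_{Ay=x}\|y\|_2$ and take a minimizing $y$. Since $\mathbb E\theta_e=1/k_r$,
$$\mathbb E\big[\|y^+\|_2^2\ \big|\ r\big]=\|y\|_2^2-\frac t{k_r}(2-th_{k_r})x_r^2.$$
Averaging over $r$ gives $\mathbb EN(x^+)^2\le\rho^2N(x)^2$ for some $\rho<1$. By Minkowski's inequality, $(\mathbb E_xN(x_1)^2)^{1/2}\le\rho N(x)+C$. Proposition 3(a) applies with $V=1+N^2$.

(b) Here $k\ge3$. Growth of second moments does not imply almost sure growth, so we construct the function $W$ of Proposition 3(b). Let $y_{ji}$ be the error of pool $i$ in pair $j$, and let $\bar y_j$ be the mean for that pair. Define
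$$\psi(q)=\frac{q^2}{1+q^2},\qquad\Phi(x)=\frac1{2m}\sum_{j,i,i'}\psi(y_{ji}-y_{ji'}),\qquad Q(x)^2=\sum_{j,i}(y_{ji}-\bar y_j)^2.$$
Differences within a pair are differences of gaps, so $\Phi$ and $Q$ depend only on $x$. Roughly, $\Phi$ counts the pools that disagree with their pair at unit scale.

For $|c|\le1$ we have $c^2\psi(q)\le\psi(cq)\le\psi(q)$. Also,
$$\min\{1/10,\ Q^2/2\}\le\Phi\le Q^2. \tag{6}$$
The upper bound follows from $\psi(q)\le q^2$. If all differences are at most $1$, the lower bound follows from $\psi(q)\ge q^2/2$. Otherwise at least $m-1$ unordered pairs of pools differ by at least $1/2$, and $\Phi\ge(m-1)/(5m)\ge1/10$.

*Step 1: disagreement spreads.* Let $\omega$ have density $e^{-|\omega|}/2$. Then $\psi(q)=\mathbb E(1-\cos\omega q)$, which implies $\psi(q+q')\le2\psi(q)+2\psi(q')$. For a random variable $X$ with independent copy $X'$, put $d(X)=\mathbb E\psi(X-X')$. We claim that independent variables $X_i$ satisfy
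$$\mathbb E\,\psi\Big(\sum_iX_i\Big)\ge\frac D2-7D^2,\qquad D=\sum_id(X_i). \tag{7}$$

Let $\chi_i$ be their characteristic functions, and put $g=\sum_i(1-|\chi_i|^2)$. Then $\mathbb Eg(\omega)=D$. Since $1-\cos\omega q\le(4+\omega^2)\psi(q)$, we also have $g(\omega)\le(4+\omega^2)D$. The left side of (7) is at least
$$\mathbb E\Big(1-\prod_i|\chi_i(\omega)|\Big)\ge\mathbb E\big(1-e^{-g(\omega)/2}\big)\ge\frac D2-\frac{D^2}8\,\mathbb E(4+\omega^2)^2.$$
The last expectation is $56$, which proves the claim.

Let $Y_j$ be the error of the selected pool in pair $j$. The $Y_j$ are independent of each other and of $\theta$, and $Y_j^+=Y_j-t\theta_j\sum_lY_l$. Put
$$d_j=d(Y_j),\qquad d=\sum_jd_j=\frac{2\Phi(x)}m,\qquad U_j(q)=\frac1m\sum_i\psi(q-y_{ji}).$$
Let $U=\sum_jU_j(Y_j)$ and $U^+=\sum_jU_j(Y_j^+)$. Both lie in $[0,k]$, and $\mathbb EU=d$.

Given $\theta$, apply (7) to the sum $(1-t\theta_j)Y_j-Y_j'-t\theta_j\sum_{l\ne j}Y_l$. Its value of $D$ lies between $2d_j-2t\theta_jd_j+t^2\theta_j^2d$ and $2d$. Summing over $j$ and averaging over $\theta$ gives
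$$\mathbb EU^+\ge(1+\delta-28kd)\,d,\qquad\delta:=\frac{t(th_k-2)}{2k}\in(0,1).$$

The exact change in $\Phi$ is
$$\Phi(x^+)-\Phi(x)=U^+-U-\frac1m\sum_j\psi(Y_j^+-Y_j).$$
It is at least $-k$. Since $\psi(Y_j^+-Y_j)\le2U_j(Y_j^+)+2U_j(Y_j)$, it is also at least
$$Z:=(1-2/m)U^+-(1+2/m)U.$$

We have $|Z|\le2k$ and $Z^2\le4k(U+U^+)$. Set $\alpha=\delta/(64k)$ and take $m\ge32/\delta$. Then
$$e^{-\alpha Z}\le1-\alpha Z+\alpha^2Z^2\le1-\alpha\big[(1-\delta/8)U^+-(1+\delta/8)U\big].$$
If $28kd\le\delta/4$, the bracket has mean at least $\delta d/4$. With $G(q)=1+e^{-\alpha q}$ and $\Phi=\Phi(x)$, we conclude that
$$\mathbb EG(\Phi(x^+))\le G(\Phi)-\frac{\alpha\delta\,\Phi e^{-\alpha\Phi}}{2m}\qquad\text{if }\Phi\le\frac{\delta m}{224k}. \tag{8}$$

*Step 2: disagreement rarely collapses.* Let $\xi=(y_{ji}-\bar y_j)\neq0$. The centered unit vectors of the $k$ selected pools are orthogonal, each with squared length $1-1/m$. A trade moves $\xi$ along their combination with coefficients $\theta_j$. Let $S$ be the sine of the angle between this direction and $\xi$. Whatever its size, the trade leaves $Q$ at least $S\,Q(x)$.

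Given the route, the event $S\le\varepsilon$ places $(1/\ell_e)_{e\in r}$ within distance $\varepsilon\sqrt k$ of a fixed line in $\mathbb R^k$. This vector has bounded support and bounded density. Hence
$$\mathbb P(S\le\varepsilon\mid r)\le C_0\varepsilon, \tag{9}$$
with $C_0$ independent of $m$ and $x$.

Moreover, $S<1/2$ is possible only if the projection of $\xi$ on the span of the selected vectors has squared length above $\frac34Q^2$. The mean of that squared length is $Q^2/(m-1)$. By Markov's inequality, such routes have total probability at most $2/m$.

*Step 3: a contracting function.* Put $c_1=\alpha\delta e^{-\alpha(k+1)}/40$. Choose $\nu\in(0,1/4]$ so that
$$9^\nu<G(1/20)/G(1/10),\qquad 8C_0\nu\le c_1/2.$$
Next choose $B$ with $G(B)<2^\nu$. Finally, let $m$ be large enough that (8) applies whenever $\Phi\le4B$. For $Q(x)>0$, define
$$W(x)=\min_{0<L\le9Q(x)}L^{-\nu}G(\Phi(x/L)).$$
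This function is continuous and homogeneous of degree $-\nu$, and $(9Q)^{-\nu}\le W\le2Q^{-\nu}$.

At a minimizing $L$ we have $\Phi(x/L)\ge1/20$, since otherwise $L=Q(x)$ would be better by (6). Hence $L\le\sqrt{20}\,Q(x)$, so $2L$ is admissible. If $\Phi(x/L)>4B$, then $\Phi(x/(2L))>B$, and $2L$ would be better. After rescaling $x$, we may therefore assume
$$W(x)=G(\Phi(x)),\qquad 1/20\le\Phi(x)\le4B.$$

If $\Phi(x)\ge k+1$, then $Q(x^+)^2\ge\Phi(x^+)\ge1$. Thus $W(x^+)\le G(\Phi(x^+))$, and (8) gives a uniform decrease in expectation.

If $\Phi(x)<k+1$, use $L=\min\{1,2S\}$. It is admissible for $x^+$, because $9Q(x^+)\ge9S/\sqrt{20}\ge2S$. Hence
$$W(x^+)\le G(\Phi(x^+))+2(L^{-\nu}-1).$$
By (9), $\mathbb E[L^{-\nu}-1\mid r]\le C_0\nu/(1-\nu)\le2C_0\nu$. This term vanishes outside a set of routes of probability at most $2/m$. The added expected cost is thus at most $8C_0\nu/m\le c_1/(2m)$, while the decrease in (8) is at least $c_1/m$.

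Since $W(x)\le2$ in this normalization, there is $\rho<1$ with $\mathbb EW(x^+)\le\rho W(x)$ whenever $Q(x)>0$.

*Step 4: bands and disturbance.* The actual next state $x_1$ differs from $x^++w_1$ by a bounded vector. As a function of $\xi$, $W$ is uniformly continuous away from the origin. By homogeneity and (9),
$$\frac{W(x_1)-W(x^+)}{W(x)}\to0$$
in probability, uniformly as $Q(x)\to\infty$.

On the event $Q(w_1)\le Q(x)/2$, we have $Q(x_1)\ge S'Q(x)/2$, where $S'$ is the sine computed from $x+w_1$. It also satisfies (9), because $w_1$ is independent of the block. As $\nu\le1/4$, the ratios $W(x_1)/W(x)$ and $W(x^+)/W(x)$ are bounded in $L^2$ on this event. The complementary event has probability $o(W(x))$. Therefore
$$\limsup_{Q(x)\to\infty}\frac{\mathbb E_x\min\{W(x_1),1\}}{W(x)}\le\rho,$$
and Proposition 3(b) completes the proof. ∎

If $\log\ell$ is uniform on $[0,\log\kappa]$, then $h_3\to3$ as $\kappa\to\infty$. For large $\kappa$ and $m$, the same three-token network is thus stable when traders close half of each excess gap and divergent when they close all of it.

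**Corollary 3.** *Let $t=1$, under Assumption 2. The independent-arrival model is geometrically ergodic for every route system and every bounded liquidity density on $[1,\kappa]$ if and only if $\kappa\le3+2\sqrt2$.*

*Proof.* Put $q_e=1/\ell_e$, and let $\bar q$ be the mean of $q_e$ over a route. Almost surely $(1-q_e)(q_e-1/\kappa)>0$. This gives the Kantorovich bound
$$\frac1k\sum_eq_e^2<\Big(1+\frac1\kappa\Big)\bar q-\frac1\kappa\le\frac{(\kappa+1)^2}{4\kappa}\,\bar q^{\,2}.$$
Hence $h_k<(\kappa+1)^2/(4\kappa)$, and this bound is at most $2$ exactly when $\kappa\le3+2\sqrt2$.

Conversely, $h_k\to\mathbb E\ell^{-2}/(\mathbb E\ell^{-1})^2$ as $k\to\infty$. This ratio equals $(\kappa+1)^2/(4\kappa)$ for the law with mass $1/(\kappa+1)$ at $1$ and the rest at $\kappa$. If $\kappa>3+2\sqrt2$, a nearby law with bounded density has $h_k>2$ for large $k$, and Theorem 2(b) applies. ∎

### B. The Region Protected by Fees

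Bands do not prevent the divergence in Theorems 1 and 2. They do protect a neighborhood of correct prices, whose radius is independent of liquidity and of the number of pools.

Suppose every pool has a direct route, so that $y_n$ is part of $x_n$. Write $w_{n,e}$ for the disturbance on the direct route of $e$. Suppose also that all routes have at most $k\ge3$ pools, and that $\gamma_r=k_r\gamma$ with $\gamma>0$. Put
$$b_\star=\frac{k\gamma}{k-2}.$$

**Theorem 3.** *In this setting the following hold. Parts (a) and (b) allow arbitrary nonnegative shares that sum to one.*

*(a) If $|y|\le b_\star$, no successful trade increases $|y|$.*

*(b) Let Assumptions 1 and 2 hold, and let Assumption 3 hold for the direct routes. Suppose $\max\{|y_0|,\gamma+x_\star\}\le b_0<b_\star$, and put $b_1=(b_0+k\gamma)/(k-1)$, which exceeds $b_0$. Choose $\alpha>0$ so that $M=\max_e\mathbb Ee^{\alpha|w_{1,e}|}$ satisfies $M(1-\lambda p)<1$. Then for every horizon $H$,*
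$$\mathbb P\Big(\max_{n\le H}|y_n|>b_1\Big)\le H\,|E|\,\frac{M\lambda p}{1-M(1-\lambda p)}\,e^{-\alpha(b_1-b_0)}.$$

*(c) The radius in (a) is sharp. Take $\mathcal R(k,2)$ with direct routes added, equal base liquidities, and $\kappa>k-1$. For every $b>b_\star$, some state with $|y|=b$ admits a sequence of successful trades along which, without disturbances, $|y|$ grows exponentially.*

*Proof.* Suppose $|y|\le b$ and a trade succeeds on a route of length $j\le k$. This forces $b>\gamma$. Each number $\sigma a_{re}y_e$ on the route decreases weakly, and their sum stays at least $j\gamma$. Each of them therefore ends at or above
$$j\gamma-(j-1)b\ge k\gamma-(k-1)b. \tag{10}$$
For $b\le b_\star$, the right side is at least $-b$. Taking $b=|y|$ proves (a).

For (b), take $b=b_1$, so that the right side of (10) is $-b_0$. While $|y|\le b_1$, no trade increases any excess $d_e=(|y_e|-b_0)_+$. A direct trade of size $u$ replaces $d_e$ by $(d_e-u)_+$. By Assumption 3, a block therefore leaves at most $(1-\lambda)d_e$ with probability at least $p$.

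Let $\tau$ be the first time that $|y_n|>b_1$. By convexity of the exponential, on $\{\tau>n\}$,
$$\mathbb E\big[e^{\alpha d_{n+1,e}}\ \big|\ x_n\big]\le M\big[(1-\lambda p)e^{\alpha d_{n,e}}+\lambda p\big].$$
Since $d_{0,e}=0$, induction gives
$$\mathbb E\big[e^{\alpha d_{n,e}};\ \tau\ge n\big]\le\frac{M\lambda p}{1-M(1-\lambda p)}.$$
If $\tau=n$, then some $d_{n,e}$ exceeds $b_1-b_0$. Markov's inequality and a sum over $n$ and $e$ prove (b).

For (c), label the pools of pair $j$ as $(j,+)$ and $(j,-)$, and start from $y_{j,\pm}=\pm b$. Put
$$D=\sum_j(y_{j,+}-y_{j,-})-2kb_\star,$$
which is initially positive. For each $j$ and each sign $\sigma$, consider the route that uses $(j,-\sigma)$ and the pools $(l,\sigma)$ for $l\ne j$. The excesses $\sigma x_r-k\gamma$ of these $2k$ routes sum to $(k-2)D$. One of them thus permits a trade of size $u\ge(k-2)D/(2k)$.

Make that trade with the lowest liquidity in $(j,-\sigma)$ and the highest elsewhere. The thin pool takes the share $\theta=\kappa/(\kappa+k-1)>1/2$, and $D$ increases by $(2\theta-1)u$. Repeating this step makes $D$, and hence $|y|$, grow exponentially. ∎

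For triangular arbitrage, the protected radius is three times the fee. Beyond it, six pools and any liquidity ratio above two already permit exponential growth.

## V. Conclusion

In the block-scale model, reliable correction of each route certifies the stability of an AMM network for every bounded liquidity range exactly when the network is not amplifying. Three tokens and five pools suffice to lose this guarantee. Under independent arrivals, the sharp condition for stability on all networks is governed by the product $th_k$ of correction depth and price-impact dispersion, with threshold two. With external references and a common fee, arbitrage cannot increase the largest pool error while it stays within $k\gamma/(k-2)$. A calibration of network stability therefore needs the route structure and the variation of liquidity, in addition to the correction pair $(\lambda,p)$. The exact critical liquidity ratio of a given amplifying network remains open.
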